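# The cost of a correct imputation model in pseudo-expected estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric imputation accepts a risk of bias in the hope of greater precision. Yet a correctly specified imputation model, fitted by maximum likelihood, can give less precise estimates than nonparametric imputation. We determine how large this loss can be for pseudo-expected estimating equations (PEEE), and how to remove it. Under any pattern of missingness at random, the ratio of asymptotic variances is at most $4/(3+\alpha)<4/3$, where $\alpha$ is the smallest probability of a complete record. The bound is sharp. We then show that, up to asymptotic equivalence, exactly one way of fitting the imputation model never loses precision, whatever the analysis. With one incomplete variable, it weights each complete case by its probability of being missing. The weights may be estimated at an arbitrarily slow rate, a closed-form variance estimator remains available, and the guarantee survives moderate local misspecification. We also prove a sharp finite-sample version of the $4/3$ bound for Bayesian multiple imputation under an arbitrary prior.

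*Keywords:* Efficiency bound; Imputation; Missing at random; Overlap weights; Uncongeniality.

## 1 Introduction

The pseudo-expected estimating equations (PEEE) approach of Wang et al. (2008) has two stages. A parametric model is first fitted for the incomplete variables. The estimating function of each incomplete record is then replaced by its conditional expectation under that fit. Bakoyannis et al. (2022) derived a closed-form variance for the resulting estimator and showed how to compute it from one weighted dataset. Its Monte Carlo version is type B multiple imputation (Wang and Robins, 1998; Robins and Wang, 2000).

The alternative is nonparametric imputation (Cheng, 1994; Zhou et al., 2008), and one expects a correct parametric model to be more precise. This is true of *full* imputation, which also replaces the observed values by model predictions. Its variance increases along nested correct models and stays below the nonparametric efficiency bound (Tan, 2007). PEEE and multiple imputation, however, keep the observed values. Such estimators are usually less efficient than full imputation (Müller et al., 2006), but they are still expected to benefit from a correct model (Müller, 2009). Similarly, unnecessary terms in an imputation model are usually regarded as a source of extra variance (Murray, 2018).

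These expectations can fail. Suppose that a binary outcome is recorded for all 50 patients of one hospital and for 110 of the 550 patients of another. The imputer assumes, correctly, that the hospitals have the same event probability, and fills in the pooled observed rate. The analyst averages the two hospital rates. In terms of the observed rates $\bar y_1$ and $\bar y_2$, the result is $(5\bar y_1+3\bar y_2)/8$. Its variance is exactly 25% larger than that of the model-free estimate $(\bar y_1+\bar y_2)/2$. The closest earlier work is that of Xie and Meng (2017), who showed with an example of this type that a correct extra assumption by the imputer can reduce efficiency.

In this paper we ask how much a correct imputation model can cost, and whether it can be fitted so that it never costs anything. To our knowledge neither question has been answered. We show that maximum likelihood can waste up to one quarter of the sample, and no more. The bound does not depend on the dimension, the two models or the missingness pattern. We then identify the only first-stage estimator that protects every analysis.

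That estimator is a weighted likelihood estimator. Weights have previously been used to correct a misspecified model for covariate shift (Shimodaira, 2000; Shannon et al., 2026), and to reduce the variance of a given doubly robust estimator (Cao et al., 2009). Here they are needed even though the model is correct, and they do not depend on the estimand. With one incomplete variable they coincide with the overlap weights that Li et al. (2018) studied for covariate balancing.

## 2 Methods

### 2.1 Notation and Data

Let $W$ contain the fully observed variables, including any auxiliary variables, and let $Y=(Y_1,\ldots,Y_k)$ contain the incomplete ones. The pattern $R\in\{0,1\}^k$ marks the observed components $Y_R$. The data are $n$ i.i.d. copies of $D=(R,W,Y_R)$. We assume missingness at random (MAR), that is, $\Pr(R=r\mid W,Y)=\pi_r(W,Y_r)$. The patterns need not be monotone.

Let $0<\alpha\le\beta\le1$, with $\alpha<1$, satisfy
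$$
\Pr(\text{all of }Y\text{ is observed}\mid W,Y)\ge\alpha,\qquad
\Pr(\text{some of }Y\text{ is observed}\mid W,Y)\le\beta .
$$
One may always take $\beta=1$. For $k=1$, the case treated by Bakoyannis et al. (2022), we write $\pi(W)=\Pr(R=1\mid W)$, and the condition is $\alpha\le\pi\le\beta$.

An *analysis* consists of an estimating function $\psi_\theta(W,Y)$ and a vector $a$. Its target is $a^T\theta_0$, where $E\psi_{\theta_0}=0$. The imputation model is a conditional density $f(y\mid w;\gamma)$, $\gamma\in\mathbb R^p$, with true value $\gamma_0$. Its score is $s_\gamma=\partial_\gamma\log f$, and $s=s_{\gamma_0}$.

### 2.2 PEEE with a Weighted First Stage

Put $\tilde\psi_{\theta,\gamma}(D)=E(\psi_\theta\mid D;\gamma)$. Given a first-stage estimator $\hat\gamma_n$, the PEEE estimator $\hat\theta_n$ solves
$$
\sum_{i=1}^n\tilde\psi_{\theta,\hat\gamma_n}(D_i)=0 .
$$
The Monte Carlo PEEE estimator replaces each conditional expectation by an average over $S$ independent draws.

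The usual first stage maximizes the observed-data likelihood. We also study the *weighted first stage*. For $k=1$ it solves
$$
\sum_{i=1}^nR_i\{1-\hat\pi(W_i)\}\,s_\gamma(W_i,Y_i)=0, \tag{1}
$$
where $\hat\pi$ estimates $\pi$. For general $k$ it solves $\sum_i\hat U_\gamma(D_i)=0$, where
$$
\hat U_\gamma(D)=E\Big[\sum_r\hat\pi_r(W,Y_r)\{s_\gamma-E(s_\gamma\mid W,Y_r;\gamma)\}\,\Big|\,D;\gamma\Big]. \tag{2}
$$
This reduces to (1) when $k=1$. Each summand has conditional mean zero given $(W,Y_r)$, so (2) is an unbiased estimating function for any fixed weights.

### 2.3 A Note on Computation

For $k=1$, one regresses $R$ on $W$ and passes $1-\hat\pi(W_i)$ as case weights to the routine that fits the imputation model. The second stage and the size of its augmented dataset are unchanged. The weights lie in $[0,1]$, and no estimated probability is inverted.

## 3 Efficiency Bounds and Variance Estimation

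We first put the asymptotic variance in geometric form. Let $\mathcal H$ be the space of square-integrable functions $h(W,Y)$ with $E(h\mid W)=0$, and define
$$
\bar h=E(h\mid D),\qquad Mh=E(\bar h\mid W,Y),\qquad
\langle h_1,h_2\rangle=E(\bar h_1\bar h_2)=E(h_1Mh_2).
$$
Norms and projections on $\mathcal H$ refer to this inner product. The information operator $M$ is self-adjoint, with spectrum in $[\alpha,\beta]$ (Appendix A.1). For $k=1$ we have simply $\bar h=Rh$ and $Mh=\pi h$. Let $T\subset\mathcal H$ be the span of the components of $s$. Let $\Pi$ be the projection onto $T$, and let $\Pi^\perp=1-\Pi$.

For a given analysis, let $\dot\Psi=\partial_\theta E\psi_\theta|_{\theta_0}$, and let $\varphi=-a^T\dot\Psi^{-1}\psi_{\theta_0}$ be the complete-data influence function. Put
$$
m=E(\varphi\mid W),\qquad V=Em^2,\qquad e=\varphi-m,\qquad g=M^{-1}e .
$$
When the law of $(W,Y)$ is unrestricted, the efficient influence function for $a^T\theta_0$ is $m+\bar g$ (Robins et al., 1994; van der Vaart, 1998, Chapter 25). The nonparametric efficiency bound is therefore
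$$
\Omega_{NP}=V+\|g\|^2 .
$$
For $k=1$ this is the familiar $V+E(e^2/\pi)$, which kernel imputation attains under smoothness conditions.

The following lemma restates the known expansion of imputation estimators (Robins and Wang, 2000; Bakoyannis et al., 2022) in this notation. Conditions C1–C5 are listed in Appendix A.

**Lemma 1.** *Suppose conditions C1–C4 hold, and let $\omega$ be the influence function of $\hat\gamma_n$. Then $a^T\hat\theta_n$ is asymptotically linear, with influence function*
$$
m+\bar e+G^T\omega,\qquad G=\langle g-e,s\rangle . \tag{3}
$$
*Write $\Omega$ for its variance. For the maximum likelihood first stage, this variance is*
$$
\Omega_{ML}=V+\|\Pi g\|^2+\|\Pi^\perp e\|^2 . \tag{4}
$$
*Using $S$ Monte Carlo draws adds $S^{-1}\langle e,g-e\rangle$ to the asymptotic variance.*

Although $\|e\|\le\|g\|$, the projection $\Pi^\perp e$ can be longer than $\Pi^\perp g$. This is how a correct model loses precision. Our first result bounds the loss.

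**Theorem 1.** *Suppose conditions C1–C3 hold and the first stage is maximum likelihood.*

*(a) For every analysis, $\Omega_{ML}\le C\,\Omega_{NP}$, where*
$$
C=\frac{4(1-\alpha\beta)}{4-(\alpha+\beta)^2}\le\frac4{3+\alpha}<\frac43 .
$$

*(b) For every $S\ge1$, the Monte Carlo PEEE estimator has asymptotic variance at most $\frac43\Omega_{NP}$.*

*(c) Let $\Omega'_{ML}$ be the variance under a second imputation model that satisfies C2 and has score space $T'\supset T$. Then $\Omega_{ML}\le K\,\Omega'_{ML}$, where*
$$
K=1+\frac{(\beta-\alpha)^2}{4\alpha\beta(1-\alpha\beta)} .
$$
*The constant $K$ is sharp. If $e\in T'$, it can be replaced by $C$.*

The proof is given in Appendix A.2. Since $a$ is arbitrary, the inequalities also hold for covariance matrices.

By part (a), the efficiency relative to the nonparametric bound is at least $1-(1-\alpha)/4$. The fraction of the sample wasted is thus at most one quarter of the largest probability of an incomplete record. By part (b), even a single random imputation has efficiency at least $3/4$. Part (c) gives the largest possible gain from adding terms with zero coefficients to a correct imputation model.

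The next theorem shows that $C$ is sharp, and that the loss is not confined to special analyses or special models.

**Theorem 2.** *Suppose $k=1$ and conditions C1–C3 hold.*

*(a) Fix the law of the data and an analysis for which $e$ and $e/\pi$ are linearly independent. As the correct imputation model varies, $\Omega_{ML}-V$ takes exactly the values in $[\lambda_-,\lambda_+]$, where $\lambda_\pm$ are the roots of*
$$
\lambda^2-(\|e\|^2+\|g\|^2)\lambda+(Ee^2)^2=0 .
$$
*Each value is attained by a one-parameter model, and $V+\lambda_+>\Omega_{NP}$.*

*(b) Fix $\alpha<\beta$, an imputation model with $p\ge1$, and an atomless law of $W$ among the complete cases. Consider any first stage that is computed from the complete cases alone and satisfies C4. Then the supremum of $\Omega/\Omega_{NP}$, over analyses and mechanisms with $\alpha\le\pi\le\beta$, is at least $C$. It equals $C$ if and only if the first stage is asymptotically equivalent to maximum likelihood.*

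The proof is given in Appendix A.3. In part (a), the geometric mean of the best and worst values is the complete-data value $Ee^2$. By part (b), maximum likelihood is the unique minimax choice among first stages that ignore the incomplete records. To remove the loss, the first stage must use those records.

Call a first stage *safe* if $\Omega\le\Omega_{NP}$ for every analysis. Define
$$
J=\langle s,(1-M)s^T\rangle,\qquad
\omega^\circ=J^{-1}\,\overline{(1-M)s},\qquad
\Delta=\min_{v\in T}\langle g-v,(1-M)(g-v)\rangle .
$$
For $k=1$, $J=E\{\pi(1-\pi)ss^T\}$ and $\omega^\circ=J^{-1}R(1-\pi)s$. Let $\Omega^\circ$ be the variance of (3) when $\omega=\omega^\circ$.

**Theorem 3.** *Suppose conditions C1–C4 hold and $J$ is invertible.*

*(a) A first stage with influence function $\omega^\circ$ is safe. More precisely,*
$$
\Omega^\circ\le\Omega_{NP}-(1+\alpha)\Delta .
$$

*(b) No other first stage is safe. For $\xi\in\mathbb R^p$, the analysis $\psi_\theta=M(\xi^Ts)-\theta$ has*
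$$
\Omega-\Omega_{NP}=E\big[\{\xi^TJ(\omega-\omega^\circ)\}^2\big].
$$

*(c) Maximum likelihood is safe if and only if $MT\subset T$. In particular, it is not safe if $k=1$, $p\ge1$ and $\pi(W)$ has a continuous distribution.*

*(d) Let the true conditional density be $f(y\mid w;\gamma_0)\{1+n^{-1/2}h(w,y)\}$, with $h\in\mathcal H$ bounded, and put $\delta=\|\Pi^\perp h\|$. If $\omega=\omega^\circ$, the limit law of $\sqrt n$ times the estimation error has second moment at most*
$$
\Omega_{NP}-\{(1+\alpha)-(1-\alpha)\delta^2\}\Delta .
$$

The proof is given in Appendix A.4. If $\beta<1$, then $\Delta>0$ unless $g\in T$. When $g\in T$, even full imputation has variance $\Omega_{NP}$. The weighted first stage then gains strictly whenever full imputation does.

Part (d) shows the advantage of keeping the observed values. Full imputation stays below $\Omega_{NP}$ in mean squared error for all analyses only when $\delta^2\le1$ (Appendix A.4). This is the usual tolerance radius of a parametric model (Claeskens and Hjort, 2008, Chapter 5). Weighted PEEE does so throughout the larger range
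$$
\delta^2\le\frac{1+\alpha}{1-\alpha}.
$$
If no record has more than a 25% chance of being incomplete, this range is $\delta^2\le7$.

It remains to estimate the weights and the variance. Let $\dot\Psi_n$ and $\hat G_n$ be the sample averages of $\partial_\theta\tilde\psi$ and $\partial_\gamma\tilde\psi$ at $(\hat\theta_n,\hat\gamma_n)$. Let $\hat J_n$ be the sample average of $-\partial_\gamma\hat U_\gamma$ at $\hat\gamma_n$.

**Theorem 4.** *Suppose conditions C1–C3 and C5 hold and $J$ is invertible. Then the weighted first stage has influence function $\omega^\circ$, so that $\sqrt n\,a^T(\hat\theta_n-\theta_0)\overset d\to N(0,\Omega^\circ)$. Moreover,*
$$
\hat\Omega_n=\frac1n\sum_{i=1}^n\Big[a^T\dot\Psi_n^{-1}\Big\{\tilde\psi_{\hat\theta_n,\hat\gamma_n}(D_i)+\hat G_n\hat J_n^{-1}\hat U_{\hat\gamma_n}(D_i)\Big\}\Big]^2\overset p\to\Omega^\circ .
$$

The proof is given in Appendix A.5. Condition C5 requires consistency of the weights but no rate, and for $k=1$ it requires no sample splitting. The estimator $\hat\Omega_n$ is that of Bakoyannis et al. (2022), with the weighted score in place of the ordinary one.

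Finally, the constant $4/3$ does not depend on large samples or on regular parametric models. Consider Bayesian (type A) multiple imputation. The imputer's prior and model give a joint law to a scalar target $\theta$, the complete data and the observed data $O$. Let $\hat\theta_{com}$ and $\hat\theta_{obs}$ be the analyst's estimators from the complete and the observed data. Let $\bar\theta_S$ be the average of $\hat\theta_{com}$ over $S$ independent posterior predictive imputations, with $\bar\theta_\infty=E(\hat\theta_{com}\mid O)$.

**Theorem 5.** *Suppose that, under this joint law, $\theta$, $\hat\theta_{com}$ and $\hat\theta_{obs}$ are square integrable and*
$$
E\{(\hat\theta_{com}-\theta)(\hat\theta_{obs}-\hat\theta_{com})\}\ge0 . \tag{5}
$$
*Then, for $2\le S\le\infty$ and $\kappa=(1-1/S)^{1/2}$,*
$$
E(\bar\theta_S-\theta)^2\le C_S\,E(\hat\theta_{obs}-\theta)^2,\qquad C_S=1+\frac1{\kappa(2+\kappa)} .
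$$
*The constant is sharp for each $S$, and $C_\infty=4/3$.*

The proof is given in Appendix A.6. Condition (5) says that mixing $\hat\theta_{com}$ with $\hat\theta_{obs}$ does not improve it. This is self-efficiency (Meng, 1994), averaged over the prior. For example, it holds when the pattern is fixed, $\hat\theta_{com}$ is minimum variance unbiased and $\hat\theta_{obs}$ is unbiased, in a model containing the support of the prior. The prior is otherwise arbitrary, so shrinkage priors and model averaging are covered. For $S=2$, $5$ and $20$, the constants are $1.522$, $1.386$ and $1.345$.

## 4 Numerical Examples

In the two-hospital example of the Introduction, $\alpha=1/5$ and $\beta=1$. Hence $C=5/4$, and that example attains the bound.

Suppose now that the outcome is recorded for 100 of 125 patients in the first hospital and for 200 of 1000 in the second. Then $\alpha=0.2$, $\beta=0.8$ and $C=1.12$. Maximum likelihood estimates the common event probability by $(\bar y_1+2\bar y_2)/3$, while equation (1) gives $(\bar y_1+8\bar y_2)/9$. In either case, the PEEE estimate for hospital $j$ is $\pi_j\bar y_j+(1-\pi_j)\hat\gamma_n$, where $\pi_j$ is its response rate. Table 1 gives the resulting variance ratios, calculated exactly given the counts.

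**Table 1.** Variance of PEEE divided by the variance of the model-free estimate.

| Target | Maximum likelihood | Weighted first stage |
|---|---|---|
| Rate in hospital 1 | 0.760 | 0.692 |
| Rate in hospital 2 | 0.680 | 0.846 |
| Difference of the rates | 0.360 | 0.538 |
| Average weighted by hospital size | 0.818 | 0.916 |
| Unweighted average | 1.107 | 0.949 |

Neither first stage dominates the other. Maximum likelihood gains more for three targets and loses for one. The weighted fit gains for all five.

## 5 Discussion

A correct imputation model fitted by maximum likelihood can inflate the variance by up to one third, and a unique reweighting of the fit rules out any inflation. If the analysis is known in advance and $e\in T$, maximum likelihood remains the natural choice, because PEEE is then equivalent to full imputation. The weighted fit suits imputations that must serve analyses not yet specified.

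Our results have several limits. The asymptotic results concern correct or locally misspecified models, and we used boundedness conditions to keep the expansions short. The upper bounds hold for any subclass of analyses, but the sharpness and uniqueness statements allow an analysis to involve any component of $W$. The guarantee for the weighted fit needs consistent response probabilities. Theorem 5 concerns risk averaged over the imputer's prior.

For several incomplete variables we assumed a joint imputation model. It would be useful to know the corresponding cost for chained equations, in which the conditional models are fitted separately.

## Appendix A: Proofs

We use the following conditions.

- **C1.** The data are i.i.d. and MAR, with $\alpha$ and $\beta$ as in Section 2.1.
- **C2.** The imputation model is correct at an interior point $\gamma_0$. Near $\gamma_0$, its support does not depend on $\gamma$, and $\log f$ has three continuous derivatives in $\gamma$, bounded uniformly in $(w,y,\gamma)$. The components of $s$ are linearly independent.
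- **C3.** Near $\theta_0$, the function $\psi_\theta$ and its first two derivatives in $\theta$ are continuous in $\theta$ and uniformly bounded. Also, $E\psi_{\theta_0}=0$ and $\dot\Psi$ is invertible.
- **C4.** We have $\sqrt n(\hat\gamma_n-\gamma_0)=n^{-1/2}\sum_i\omega(D_i)+o_p(1)$, where $\omega$ is square integrable, $E\omega=0$ and $E(\omega\bar s^T)=I_p$.
- **C5.** The estimated probabilities lie in $[0,1]$, and one of the following holds.
  - (i) We have $k=1$, the estimate $\hat\pi$ depends only on $(R_j,W_j)_{j\le n}$, and $n^{-1}\sum_i\{\hat\pi(W_i)-\pi(W_i)\}^2=o_p(1)$.
  - (ii) The $\hat\pi_r$ used in each half of the sample are computed from the other half, and their $L^2$ distances from $\pi_r$ are $o_p(1)$.

Every regular asymptotically linear estimator satisfies C4. Every bounded $e\in\mathcal H$ arises from an analysis with $V=0$, namely $\psi_\theta=e-\theta$ with $a=1$.

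Estimators defined by equations are understood to be consistent roots. We use the following standard fact. Suppose a random estimating function is $O_p(n^{-1/2})$ at the true parameter, its derivative there converges in probability to an invertible matrix, and its second derivatives are locally bounded. Then a consistent root exists with probability tending to one, and it has the usual first-order Taylor expansion.

### A.1 Proof of Lemma 1

By MAR, $\bar h=E(h\mid W,Y_r)$ on $\{R=r\}$. For $h\in\mathcal H$ the empty pattern contributes zero, so
$$
E(hMh)=\sum_{r\ne0}E\big[\pi_r\{E(h\mid W,Y_r)\}^2\big].
$$
The complete pattern gives the lower bound $\alpha Eh^2$, and Jensen's inequality gives the upper bound $\beta Eh^2$. Thus $M$ is self-adjoint in $L^2$, with spectrum in $[\alpha,\beta]$. The inner product $\langle\cdot,\cdot\rangle$ is equivalent to that of $L^2$, and $\langle h_1,Mh_2\rangle=E(h_1M^2h_2)$. Hence the same is true for $\langle\cdot,\cdot\rangle$.

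By C2 and C3, $\tilde\psi_{\theta,\gamma}$ has bounded derivatives up to order two, and $\partial_\gamma\tilde\psi_{\theta_0,\gamma}|_{\gamma_0}=\mathrm{Cov}(\psi_{\theta_0},s\mid D)$. A Taylor expansion and C4 give the influence function $m+\bar e+G^T\omega$, with
$$
G=E\,\mathrm{Cov}(e,s\mid D)=E(es)-\langle e,s\rangle=\langle g-e,s\rangle .
$$
Maximum likelihood has $\omega=\langle s,s^T\rangle^{-1}\bar s$, so that $G^T\omega=\overline{\Pi(g-e)}$. Now $e+\Pi(g-e)=\Pi g+\Pi^\perp e$, and $m$ is uncorrelated with $\bar h$ for all $h\in\mathcal H$. This proves (4).

Given the data, the Monte Carlo errors in the estimating function at $\theta_0$ are independent, centered and bounded. After multiplication by $-a^T\dot\Psi^{-1}$, their average conditional variance converges in probability to
$$
S^{-1}E\,\mathrm{Var}(e\mid D)=S^{-1}\langle e,g-e\rangle .
$$
The Monte Carlo error in the average derivative is $o_p(1)$. The central limit theorem, applied conditionally on the data, shows that the draws add an independent normal term with the displayed variance. ∎

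### A.2 Proof of Theorem 1

Put $c=(\alpha+\beta)/2$, $\eta=(\beta-\alpha)/2$ and $\rho=\alpha\beta=c^2-\eta^2$. For $x,y\in\mathcal H$, define
$$
q(x,y)=\|x-cy\|^2-\eta^2\|y\|^2=\|x\|^2-2c\langle x,y\rangle+\rho\|y\|^2 .
$$
This form is additive over orthogonal decompositions of $\mathcal H$. Since $e=Mg$ and $\|M-c\|\le\eta$, we have $q(e,g)\le0$.

*Part (a).* Let $t=1/(1-c^2)$, so that $C=1+t\eta^2$. Expanding the squares gives
$$
(C-1)\|y\|^2+tq(x,y)=t\|x-cy\|^2,\qquad
C\|y\|^2-\|x\|^2+tq(x,y)=t\|cx-y\|^2 .
$$
Apply the first identity to the components in $T$ and the second to those in $T^\perp$. Adding them, we obtain
$$
C\|y\|^2-\|\Pi y\|^2-\|\Pi^\perp x\|^2
=t\big\{\|\Pi(x-cy)\|^2+\|\Pi^\perp(cx-y)\|^2-q(x,y)\big\}. \tag{6}
$$
The right side is nonnegative at $(x,y)=(e,g)$. Since $C\ge1$, it follows from (4) that $\Omega_{ML}\le C\Omega_{NP}$. Finally, $C=1+\eta^2/(1-c^2)$ increases with $\beta$ and equals $4/(3+\alpha)$ at $\beta=1$.

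The limiting case $\alpha=0$, $\beta=1$ corresponds to the inequality $\|1-P_1P_2\|^2\le4/3$ for orthogonal projections. That inequality follows from the description of two subspaces in Halmos (1969), and we do not claim it as new.

*Part (b).* The spectrum of $M$ lies in $[0,1]$, so we may use (6) with $c=\eta=1/2$. Then $C=t=4/3$ and $-q(e,g)=\langle e,g-e\rangle\ge0$. Hence
$$
\tfrac43\Omega_{NP}-\Omega_{ML}\ge\tfrac43\langle e,g-e\rangle\ge S^{-1}\langle e,g-e\rangle ,
$$
and Lemma 1 gives the claim.

*Part (c).* Let $t'=1/(1-\rho)$, so that $K=1+t'\eta^2/\rho$. Expansion gives
$$
\begin{aligned}
(K-1)\|y\|^2+t'q(x,y)&=t'\|x-cy\|^2+(\eta^2/\rho)\|y\|^2,\\
K\|y\|^2-\|x\|^2+t'q(x,y)&=(t'/\rho)\|\rho x-cy\|^2,\\
(K-1)\|x\|^2+t'q(x,y)&=(t'/\rho)\|cx-\rho y\|^2 .
\end{aligned}
$$
Apply these to the components of $(e,g)$ in $T$, in $T'\cap T^\perp$ and in $(T')^\perp$, respectively. By (4), their sum yields
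$$
K(\Omega'_{ML}-V)-(\Omega_{ML}-V)+t'q(e,g)\ge0,
$$
which proves the bound.

For sharpness we may assume $\alpha<\beta$. Let $k=1$, let $Y$ be binary, and let $W$ have three levels, with $\pi=\alpha$ and $\pi=\beta$ on the first two. Let $T$ be the line in $\mathcal H$ supported on the third level. For $g$ supported on the first two levels and $e=Mg$, we have $\Pi g=\Pi e=0$ and $q(e,g)=0$.

The function $(\rho\lambda-c)(c\lambda-\rho)$ is positive at $\lambda=\alpha$ and negative at $\lambda=\beta$. We can therefore choose such a $g\ne0$ with $\langle\rho e-cg,\,ce-\rho g\rangle=0$. Let $T'$ be spanned by $T$ and $ce-\rho g$. All three right sides then vanish, so equality holds for the analysis $\psi_\theta=e-\theta$. Both score spaces are realized by logistic submodels.

Finally, suppose $e\in T'$. Let $\Pi'$ be the projection onto $T'$, and put $g'=\Pi'g$. The restriction of $\Pi'M^{-1}$ to $T'$ is self-adjoint, has spectrum in $[1/\beta,1/\alpha]$, and maps $e$ to $g'$. Its inverse has spectrum in $[\alpha,\beta]$, so $q(e,g')\le0$. Moreover, $\Pi g'=\Pi g$ and $\Omega'_{ML}=V+\|g'\|^2$. Identity (6) at $(e,g')$ now gives $\Omega_{ML}\le C\Omega'_{ML}$. ∎

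### A.3 Proof of Theorem 2

*Part (a).* Consider the operator $h\mapsto\langle g,h\rangle g-\langle e,h\rangle e$. On the span of $e$ and $g$, its trace is $\|g\|^2-\|e\|^2$ and its determinant is $\langle e,g\rangle^2-\|e\|^2\|g\|^2<0$. It therefore has eigenvalues $\nu_-<0<\nu_+$, with orthonormal eigenvectors $v_\pm$. By (4),
$$
\Omega_{ML}-V=\|e\|^2+\|\Pi g\|^2-\|\Pi e\|^2=\|e\|^2+\nu_+\|\Pi v_+\|^2+\nu_-\|\Pi v_-\|^2 .
$$
This lies between the numbers $\lambda_\pm=\|e\|^2+\nu_\pm$. Their sum is $\|e\|^2+\|g\|^2$ and their product is $\langle e,g\rangle^2=(Ee^2)^2$.

Every value in the interval is obtained with $T$ spanned by some $v=v_+\cos\phi+v_-\sin\phi$. Such a $v$ is bounded, and it is the score at $\gamma=0$ of the model $f_0(y\mid w)\{1+\gamma v(w,y)\}$, where $f_0$ is the true density. At $\lambda=\|g\|^2$ the quadratic equals $\langle e,g\rangle^2-\|e\|^2\|g\|^2<0$. Hence $\lambda_+>\|g\|^2$.

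*Part (b).* Let $\mu$ be the law of $W$ among the complete cases, and let $E_c$ denote expectation among them. Any $\pi$ with values in $[\alpha,\beta]$ is compatible with $\mu$: take the law of $W$ proportional to $\pi^{-1}d\mu$. With $\bar\pi=\Pr(R=1)$, we have $\langle h_1,h_2\rangle=\bar\pi E_c(h_1h_2)$.

The influence function $u$ of the first stage, per complete case, does not depend on $\pi$. It satisfies $\omega=Ru/\bar\pi$ and $E_c(us^T)=I_p$. Write
$$
u=\{E_c(ss^T)\}^{-1}s+u_\perp,\qquad E_c(u_\perp s^T)=0 .
$$
The first stage is equivalent to maximum likelihood exactly when $u_\perp=0$.

Let $z=(u^T,s^T)^T$ and $b=(1-c\beta)/(2-2c^2)$. Then $0<b<1$ and
$$
\frac b{1-c\beta}=\frac{1-b}{1-c\alpha}. \tag{7}
$$
Lyapunov's theorem states that a finite atomless measure with values in a Euclidean space has a convex range. There is thus a set $B$ with
$$
E_c\{1_B(W)zz^T\}=bE_c(zz^T). \tag{8}
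$$
Put $\pi=\beta$ on $B$ and $\pi=\alpha$ elsewhere. For $\xi\ne0$, let $v=\xi^Ts$, $g=v/(1-c\pi)$ and $e=\pi g$, and consider the analysis $\psi_\theta=e-\theta$.

We check that the three terms on the right of (6) vanish. First, $|\pi-c|=\eta$, so $q(e,g)=0$. Second, $ce-g=-v\in T$. Third, (7) and (8) give
$$
\langle e-cg,s\rangle=\eta\Big(\frac b{1-c\beta}-\frac{1-b}{1-c\alpha}\Big)\langle v,s\rangle=0 .
$$
Therefore $\Omega_{ML}=C\Omega_{NP}$.

For the given first stage, (3) equals its maximum likelihood version plus $RG^Tu_\perp/\bar\pi$. The maximum likelihood version is $R$ times a linear combination of the components of $1_Bs$ and $1_{B^c}s$. By (8), the two terms are uncorrelated, so
$$
\Omega=C\Omega_{NP}+\bar\pi^{-1}E_c\{(G^Tu_\perp)^2\},\qquad
G=\Big\{\frac{b(1-\beta)}{1-c\beta}+\frac{(1-b)(1-\alpha)}{1-c\alpha}\Big\}\langle s,s^T\rangle\xi .
$$
The scalar factor in $G$ is positive, so $G$ ranges over all nonzero vectors as $\xi$ does. If $u_\perp\ne0$, some $\xi$ gives $\Omega>C\Omega_{NP}$. If $u_\perp=0$, Theorem 1 shows that the supremum is $C$. ∎

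### A.4 Proof of Theorem 3

*Part (a).* Since $G=\langle g,(1-M)s\rangle$, the minimizer in the definition of $\Delta$ is $v_g=G^TJ^{-1}s$. Define the linear operator $Qg=(1-M)(g-v_g)$. This is the shorted operator of $1-M$ in the sense of Anderson (1971). The normal equations for $v_g$ give
$$
\langle g_1,Qg_2\rangle=\langle g_1-v_{g_1},(1-M)(g_2-v_{g_2})\rangle .
$$
Hence $Q$ is self-adjoint, vanishes on $T$, and satisfies $\langle g,Qg\rangle=\Delta$. By the minimality of $v_g$, we also have $0\le Q\le1-M\le1-\alpha$.

Now $G^T\omega^\circ=\overline{(1-M)v_g}$ and $e+(1-M)v_g=g-Qg$. The influence function (3) is therefore $m+\overline{g-Qg}$. Since $Q^2\le(1-\alpha)Q$,
$$
\Omega^\circ=V+\|g\|^2-2\Delta+\|Qg\|^2\le\Omega_{NP}-(1+\alpha)\Delta .
$$

*Part (b).* Let $v=\xi^Ts$. The function $Mv$ is bounded, so the analysis satisfies C3. It has $m=0$, $g=v$ and $G=J\xi$. Since $\xi^TJ\omega^\circ=\overline{(1-M)v}$, the influence function (3) equals
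$$
\bar v+\xi^TJ(\omega-\omega^\circ).
$$
The two terms are uncorrelated, because $E(\omega\bar s^T)=E(\omega^\circ\bar s^T)=I_p$. The first has variance $\Omega_{NP}$, which proves the formula. For a safe first stage the second term must vanish for all $\xi$, so $\omega=\omega^\circ$ almost surely.

*Part (c).* The map $h\mapsto\bar h$ is injective. By parts (a) and (b), maximum likelihood is thus safe exactly when $(1-M)s=J\langle s,s^T\rangle^{-1}s$. This implies $MT\subset T$. Conversely, if $(1-M)s=Ls$ for a matrix $L$, then $J=L\langle s,s^T\rangle$, and the equation holds.

If $MT\subset T$ and $p\ge1$, then $M$ has an eigenvector in $T$. For $k=1$ this means that $\pi v=\lambda v$ for some $v\ne0$, and so $\Pr\{\pi(W)=\lambda\}>0$.

*Part (d).* Let $\theta_n$ be the target parameter under the perturbed law. It solves $E\psi_\theta+n^{-1/2}E(\psi_\theta h)=0$, so
$$
\sqrt n\,a^T(\theta_n-\theta_0)\to E(eh)=\langle g,h\rangle .
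$$
The likelihood ratio of one observed record is $1+n^{-1/2}\bar h$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the limit law of an asymptotically linear statistic is shifted by the covariance of its influence function with $\bar h$. Here the shift is $\langle g-Qg,h\rangle$. Therefore
$$
\sqrt n\,a^T(\hat\theta_n-\theta_n)\overset d\to N(-\langle Qg,h\rangle,\ \Omega^\circ).
$$
Since $Q$ is positive semidefinite and vanishes on $T$, the Cauchy–Schwarz inequality gives
$$
\langle Qg,h\rangle^2\le\Delta\,\langle\Pi^\perp h,Q\Pi^\perp h\rangle\le(1-\alpha)\delta^2\Delta .
$$
Together with part (a), this proves the bound. ∎

For comparison, full imputation solves $\sum_iE(\psi_\theta\mid W_i;\hat\gamma_n)=0$ with the maximum likelihood first stage. The expansion in Appendix A.1 gives it the influence function $m+\overline{\Pi g}$. By the argument above, its limiting second moment is
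$$
\Omega_{NP}-\|\Pi^\perp g\|^2+\langle\Pi^\perp g,h\rangle^2 .
$$
This is at most $\Omega_{NP}$ when $\delta\le1$. For $g=\Pi^\perp h$ it equals $\Omega_{NP}+\delta^4-\delta^2$, which exceeds $\Omega_{NP}$ when $\delta>1$.

### A.5 Proof of Theorem 4

Let $U_\gamma$ be (2) with the true probabilities, so that $U_{\gamma_0}=\overline{(1-M)s}$. By C2, the functions $U_\gamma$ and $\hat U_\gamma$ and their first two derivatives in $\gamma$ are bounded near $\gamma_0$, uniformly in the weights. Differentiating the identity $E_\gamma U_\gamma=0$ gives
$$
E\,\partial_\gamma U_\gamma|_{\gamma_0}=-E(U_{\gamma_0}\bar s^T)=-J .
$$

The function (2) is linear in the weights. At $\gamma_0$, the difference $\hat U_\gamma(D_i)-U_\gamma(D_i)$ and its derivative are thus bounded by a constant times
$$
\epsilon_i=E\Big(\sum_r|\hat\pi_r-\pi_r|\,\Big|\,D_i\Big),
$$
where the estimated functions are held fixed. Condition C5 implies $n^{-1}\sum_i\epsilon_i^2=o_p(1)$. The sample average of $\partial_\gamma\hat U_\gamma$ at $\gamma_0$ therefore converges in probability to $-J$.

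Under C5(i), condition on all the pairs $(R_j,W_j)$. Under C5(ii), treat each half separately and condition on the other half. In both cases the differences $\hat U_{\gamma_0}(D_i)-U_{\gamma_0}(D_i)$ are conditionally independent and centered. Their average conditional variance is $o_p(1)$. Chebyshev's inequality gives
$$
n^{-1/2}\sum_i\hat U_{\gamma_0}(D_i)=n^{-1/2}\sum_iU_{\gamma_0}(D_i)+o_p(1).
$$
Hence $\hat\gamma_n$ has influence function $J^{-1}U_{\gamma_0}=\omega^\circ$, and Lemma 1 gives the normal limit.

Since second derivatives are bounded, $\dot\Psi_n$, $\hat G_n$ and $\hat J_n$ are consistent for their population versions. The $i$th bracket in $\hat\Omega_n$ thus differs from minus the influence function (3) at $D_i$ by at most $o_p(1)+O_p(1)\epsilon_i$, uniformly in $i$. The law of large numbers gives $\hat\Omega_n\overset p\to\Omega^\circ$. ∎

### A.6 Proof of Theorem 5

In this proof, norms and inner products are those of $L^2$ under the joint law. Put $x=\hat\theta_{com}-\theta$ and $y=\hat\theta_{obs}-\theta$. Write $x_1=E(x\mid O)$ and $x_2=x-x_1$, and define $y_1$ and $y_2$ in the same way.

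Since $\hat\theta_{obs}$ is a function of $O$, we have $y_2=E(\theta\mid O)-\theta$. It follows that $\bar\theta_\infty-\theta=x_1+y_2$ and $\hat\theta_{com}-\bar\theta_\infty=x_2-y_2$. Therefore
$$
E(\bar\theta_S-\theta)^2=\|x_1\|^2+\|y_2\|^2+(1-\kappa^2)\|x_2-y_2\|^2 .
$$
Terms with subscript 1 are orthogonal to terms with subscript 2. Expanding the squares then verifies the identity
$$
\begin{aligned}
\kappa(2+\kappa)\big\{C_S\|y\|^2-E(\bar\theta_S-\theta)^2\big\}
={}&2\kappa(1+\kappa)\langle x,y-x\rangle+\|\kappa x_1-(1+\kappa)y_1\|^2\\
&+\|\kappa(1+\kappa)x_2-(\kappa^2+\kappa-1)y_2\|^2 .
\end{aligned}
$$
The right side is nonnegative by (5), which proves the bound.

For sharpness, take two normal samples with unit variances and means $\mu_1$ and $\mu_2$. The first has $n_1$ units, all observed. The second has $N$ units, of which $n_2$ are observed. Let $\theta=\zeta\mu_1+\mu_2$, estimated by the same combination of the complete or the observed sample means. Let the prior be $\mu_1=\mu_2\sim N(0,\tau^2)$. Then (5) holds with equality.

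Put $b=n_1/(n_1+n_2)$. As $N\to\infty$, the complete-data mean of the second sample tends to $\mu_2$. As $\tau\to\infty$, the posterior mean of $\mu_2$ approaches the pooled observed mean in $L^2$, and its posterior variance tends to $1/(n_1+n_2)$. The ratio of the two risks therefore tends to
$$
\frac{\zeta^2/b+2\zeta+2-\kappa^2}{\zeta^2/b+1/(1-b)} .
$$
This equals $C_S$ at $\zeta=\kappa^2+\kappa-1$ and $b=\zeta/\{\kappa(2+\kappa)\}$. For $S\ge2$ this value of $b$ lies in $(0,1)$, so it is a limit of ratios $n_1/(n_1+n_2)$. ∎
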